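# Sharp Failure Probabilities for Poly-GNNs and the Cost of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinas and Amini showed that, in a contextual stochastic block model with degree scale $\nu$, the features $A^kX$ have a signal-to-noise ratio of order $\sqrt\nu$ at every fixed depth $k$. We determine how far the probability in this guarantee can be improved, and find that the answer depends on depth. We give the exact first-order asymptotics of the noise at every confidence level $1-e^{-s}$ with $1\ll s\ll n$. For polylogarithmic degree, the signal-to-noise ratio drops by a constant factor with probability $\exp(-n^{1/(k+1)+o(1)})$. We also determine, up to constants in the exponent, the probability that the best fixed linear classifier mislabels a constant fraction of the nodes. On sparse graphs this exponent is $n$ at depth one and $n\log\nu/\nu^{k-1}$ at depth $k\ge2$. Our general formulas cover all degrees $\log n\lesssim\nu\ll n$.

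## 1 Introduction

A graph neural network (GNN) classifies a node by aggregating features over its neighborhood. Greater depth lets each node average over more of the graph. It also lets a small defect in the graph reach more nodes. This paper measures the second effect.

### 1.1 Node Classification with Poly-GNNs

Let $A$ be the adjacency matrix of a graph on $[n]$, with node features $X\in\mathbb R^{n\times d}$ and labels $y_i\in[L]$. A poly-GNN of depth $k$ applies a linear classifier to the rows $\phi_i$ of $A^kX$. Following [1], define the noise $\bar D$ and the inverse signal-to-noise ratio (SNR) by

$$
\bar D^2=\frac1n\sum_i\|\phi_i-\mathbb E\phi_i\|^2,\qquad 
\rho^{(k)}=\frac{\bar D}{\min_{y_i\ne y_j}\|\mathbb E\phi_i-\mathbb E\phi_j\|}.
$$

For the contextual stochastic block model (CSBM), the main theorem of [1] gives $\sqrt\nu\,\rho^{(k)}\le C\alpha$ outside an event of probability $\exp(-\frac12\min\{\alpha^2,r_n\})$. Here $r_n=O(\log\nu/\log\log\nu)$ is the number of moments controlled by their walk analysis. The guaranteed failure probability is therefore never smaller than $\nu^{-o(1)}$. We ask for the true failure probability, both for the SNR and for the classifier.

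### 1.2 Three Sources of Noise

Write $X=M+\varepsilon$ with $M=\mathbb EX$. The noise decomposition of [1] is

$$
A^kX-\mathbb E[A^kX]=(A^k-\mathbb E[A^k])M+\mathbb E[A^k]\varepsilon+(A^k-\mathbb E[A^k])\varepsilon .
$$

The terms are the graph noise, the feature noise and their interaction. For $k\ge2$, the graph noise determines the typical value of $\bar D$. We show that the other two determine its tail.

On sparse graphs, the cheapest failure comes from the interaction: a few nodes have both unusually many edges and unusually large features. To corrupt the classifier, each extra edge costs about $\log\nu$ in the exponent and affects about $\nu^{k-1}$ outputs.

### 1.3 Paper Overview

Section 2 states the results and discusses earlier work. The proofs have three parts.

- Section 3 splits the graph into a bulk and a small set of hub edges. The bulk concentrates at every exponential scale below $n$.
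- Section 4 finds the optimal division of a probability budget between graph and features, which gives the noise quantiles.
- Section 5 bounds the reach and the amplitude of the contribution of hub edges, and constructs hubs that attain these bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|Y|_1$ for the sum of the row norms of $Y$. The matrix $Y_U$ is $Y$ with the rows outside $U$ set to zero. We identify a graph $H$ with its adjacency matrix and write $|H|$ for its number of edges. Inequalities between vectors are entrywise. Constants may depend on all fixed parameters.

## 2 Main Results

Fix $k,d\ge1$, $L\ge2$, $\sigma>0$, means $\mu=[\mu_1,\dots,\mu_L]$, and a symmetric matrix $B\in(0,1]^{L\times L}$. We assume the following.

- **(M1)** The labels are deterministic, and the proportion of class $a$ tends to $\pi_a>0$.
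- **(M2)** There are no loops. Edges are independent with probabilities $\nu B_{y_iy_j}/n$, where $\log n\lesssim\nu=o(n)$.
- **(M3)** Row $i$ of $M$ is $\mu_{y_i}^T$. The entries of $\varepsilon$ are i.i.d. $N(0,\sigma^2)$ and independent of $A$.
- **(M4)** With $\Pi=\operatorname{diag}(\pi)$ and $\xi_a^{(t)}=\mu(\Pi B)^te_a$, the vectors $\xi^{(k)}_1,\dots,\xi_L^{(k)}$ are distinct.

These models satisfy assumptions (A1)–(A5) of [1]. Our lower bounds therefore limit any improvement of that paper.

### 2.1 Informal statement

**Theorem 1 (Informal).** *The probability that the SNR falls a constant factor below its typical value is $e^{-\Theta(s_k)}$, where*

$$
s_k=\nu^2\log n\cdot\min\{\omega,\ \omega^{1/(k+1)}\},\qquad \omega=\frac n{\nu^3\log n}.
$$

*The probability of mislabeling a constant fraction of the nodes is $e^{-\Theta(n)}$ for $k=1$. For $k\ge2$ and $\nu^{3k-1}\le n$, it is $\exp(-\Theta(n\log\nu/\nu^{k-1}))$.*

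Thus the order of the SNR exponent is independent of depth exactly when $\nu^3\log n\gtrsim n$. For $\nu=n^{1/10}$, the two failure probabilities have the form $\exp(-n^{\beta+o(1)})$ with the following values of $\beta$.

| Depth $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| SNR | 11/20 | 13/30 | 3/8 | 17/50 |
| Classification | 1 | 9/10 | 4/5 | 11/15 |

### 2.2 Formal statement

**Misclassification bounds.** A linear classifier is a map $h(\phi)=\arg\max_a(\langle w_a,\phi\rangle+b_a)$, with ties broken by index. Its coefficients may depend on $n$ and on the model, but not on the realization of $(A,X)$. Let $\operatorname{Err}(h)$ be the fraction of nodes with $h(\phi_i)\ne y_i$. Let $h_*$ be the linear classifier that selects the nearest class center $\mathbb E\phi_i$. Define

$$
m_k=\min_{1\le t\le k}\max\Big\{\frac n{\nu^{k-t}},\ \Big(\frac{n^2\nu^{2t}}{\log\nu}\Big)^{\frac1{t+2}}\Big\},\qquad 
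\mathcal E_k=\min\{n,\ m_k\log\nu\}.
$$

**Theorem 2 (Misclassification).** *Fix $0<\delta<\min_a\pi_a$. There are $c,C>0$ such that, for large $n$ and every linear classifier $h$,*

$$
\mathbb P(\operatorname{Err}(h_*)\ge\delta)\le e^{-c\mathcal E_k},\qquad 
\mathbb P(\operatorname{Err}(h)\ge\delta)\ge e^{-C\mathcal E_k}.
$$

Here $m_k$ is the number of hub edges needed. The first $t$ aggregations amplify the features around the hubs, and the other $k-t$ spread them. The two entries of the maximum are the requirements on reach and amplitude. For $\nu\ge\sqrt n$, we have $\mathcal E_k=n$ at every depth.

**Noise bounds.** Let $\lambda$ be the spectral radius of $\Pi B$, and put

$$
v_k=\sum_{a,b}\pi_a\pi_bB_{ab}\big(\|\xi_b^{(k-1)}\|^2+\sigma^2d\,1\{k=1\}\big)>0 .
$$

Given $s$, set $\ell=\min\{\log(e+s/\nu),\frac12\log(n/\nu)\}$ and

$$
Q(s)=v_k\,n\nu^{2k-1}+2\sigma^2\max\Big\{(\lambda\nu)^{2k}s,\ \frac{k^k}{(k+1)^{k+1}}\frac{s^{k+1}}{\ell^{\,k}}\Big\}.
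$$

**Theorem 3 (Noise quantiles).** *Let $s\to\infty$ with $s=o(n)$. For every fixed $\eta>0$ and large $n$,*

$$
\mathbb P\big(n\bar D^2\ge(1+\eta)Q(s)\big)\le e^{-s}\le\mathbb P\big(n\bar D^2\ge(1-\eta)Q(s)\big).
$$

The three terms of $Q$ correspond, in order, to the three sources of noise in Section 1.2. The two entries of $\ell$ correspond to a star and a clique.

**Corollary 4 (SNR).** *Let $\gamma=\min_{a\ne b}\|\xi_a^{(k)}-\xi_b^{(k)}\|$ and fix $u>0$. Then $-\log\mathbb P\big(\gamma^2\nu(\rho^{(k)})^2\ge v_k+u\big)$ is asymptotic to*

$$
\min\Big\{\frac{un}{2\sigma^2\lambda^{2k}\nu},\ \ (k+1)\Big(\frac{un\nu^{2k-1}}{2\sigma^2}\Big)^{\frac1{k+1}}\Big(\frac{\log(n\nu^{k-2})}{k(k+1)}\Big)^{\frac k{k+1}}\Big\}.
$$

### 2.3 Previous Work

Baranwal, Fountoulakis and Jagannath [3] established the $\sqrt\nu$ gain from one convolution. After [1], Vinas and Amini proved a central limit theorem for poly-GNN features at scale $\nu^{k-1/2}$ [2]. Other studies of depth treat corrected convolutions [4, 5] and bounded-degree graphs [6]. These works describe typical performance or give high-probability guarantees. We know of no earlier matching bounds for the failure probabilities in Theorems 2 and 3.

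The closest probabilistic work is by Basak [7]. He found the competition between stars and cliques for the event that the spectral radius of $G(n,\nu/n)$ exceeds a fixed multiple of $\nu$. Related results for the centered matrix appear in [8, 9]. Lemma 4 is a version of these estimates adapted to our model, and we use it as a tool. A tradeoff between an unlikely subgraph and unlikely Gaussian weights appears in Ganguly and Nam [10], where the weights are on edges.

We also borrow the removal of high-degree nodes and the level-set argument from [11, 12], and the counting of small witness subgraphs from [7, 13].

## 3 Graph Analysis

Write $\bar A=\mathbb EA$, $W=A-\bar A$ and $N=n\nu^{2k-1}$. Throughout, $s\to\infty$ and $s=o(n)$. An estimate holds *typically* if it holds outside an event of probability $O(e^{-2s})$, with deterministic $O(\cdot)$ and $o(\cdot)$ terms.

**Lemma 1.** *For fixed $j\ge1$, uniformly in $i$,*

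$$
\sum_{i'}\big|\mathbb E[A^j]_{ii'}-(\bar A^j)_{ii'}\big|=O(\nu^{j-1}),\qquad 
\mathbb E[A^{2j}]_{ii}=O(\nu^j+\nu^{2j}/n).
$$

*Proof.* Walks from $i$ with $t$ distinct edges and $v$ other vertices contribute $O(n^v(\nu/n)^t)$, and $v\le t$. Only walks with $t\le j-1$ contribute to the first sum. A closed walk of length $2j$ either spans a tree, so that $t\le j$, or contains a cycle, so that $v\le t-1$. ∎

Row $i$ of $(\bar A/\nu)^tM$ is $\xi_{y_i}^{(t)}+o(1)$. Hence

$$
\mathbb E\phi_i=\nu^k\big(\xi_{y_i}^{(k)}+o(1)\big).\tag{1}
$$

### 3.1 Hubs and Bulk

Fix $C_0\ge16e^4$ with $C_0\nu\ge2\log n$. Let $H(\tau)$ consist of the edges that have an endpoint of degree greater than $\tau$.

**Lemma 2.** *For $\tau\ge C_0\nu$, typically $|H(\tau)|\le4s/\log(\tau/\nu)$.*

*Proof.* If $|H(\tau)|=j\ge1$, then some set of at most $2j/\tau$ nodes meets $j$ edges. There are at most $n^{2j/\tau}\le e^j$ nonempty sets of this size. By the Chernoff bound, each meets at least $j$ edges with probability at most $(2e\nu/\tau)^j$. Summing over $j\ge x$ gives $\mathbb P(|H(\tau)|\ge x)\le(\nu/\tau)^{x/2}$. ∎

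Put $H=H(C_0\nu)$ and $A_0=A-H$, and let $U$ be the set of endpoints of edges of $H$. The graph $A_0$ has maximum degree, and hence norm, at most $C_0\nu$. Typically $|H|,|U|=O(s)$.

**Lemma 3 (Bulk).** *Let $f\in\mathbb R^n$ be deterministic with $\|f\|_\infty=O(1)$. Define $z=z(f)$ by*

$$z_i=\nu^{-1/2}(Wf)_i\,1\{\deg(i)\le C_0\nu\}.$$

*Typically:*

- (a) $\|(A_0-\bar A)f-\sqrt\nu z\|=o(\sqrt{n\nu})$;
- (b) $\|z\|^2=\nu^{-1}\sum_{i,j}\bar A_{ij}f_j^2+o(n)$;
- (c) $\|A_0z\|=o(\nu\sqrt n)$ *and* $\|z_U\|=o(\sqrt n)$;
- (d) $|x^TWx'|=O(n\sqrt\nu)$ *uniformly over* $x,x'\in[-1,1]^n$.

The proof is in Appendix A. For fixed $j\ge1$, expand

$$A_0^j-\bar A^j=\sum_{i=0}^{j-1}A_0^i(A_0-\bar A)\bar A^{j-1-i}.$$

By (a) and (c), only the term $i=0$ matters to leading order:

$$
\big\|A_0^jf-\bar A^jf-\nu^{j-1/2}z\big((\bar A/\nu)^{j-1}f\big)\big\|=o(\sqrt n\,\nu^{j-1/2}).\tag{2}
$$

### 3.2 Amplification by Hubs

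**Lemma 4.** *Fix $c>0$ and let $n^c\nu\le m\le n$. With $\ell_m=\min\{\log(m/\nu),\frac12\log(n/\nu)\}$,*

$$\mathbb P(\|W\|^2\ge m)\le\exp\big(-(1-o(1))m\ell_m\big).$$

The proof is in Appendix B. By passing to subsequences, we will reduce both theorems to two regimes:

$$
\text{(I)}\quad s=o(\nu^2),\qquad\qquad\text{(II)}\quad s\gtrsim\nu^2\ \text{ and }\ s\ge n^{1/(k+2)}.
$$

Put $\Lambda=\nu+\sqrt{s/\ell}$. In (I), $\Lambda\sim\nu$. In (II), $s/\nu\gtrsim\sqrt s$, so $\ell\asymp\log n$, and Lemma 4 gives

$$
\mathbb P(\|W\|^2\ge\theta s/\ell)\le e^{-(\theta-o(1))s}\qquad\text{for fixed }\theta>0.\tag{3}
$$

**Proposition 1.** *Assume (I) or (II), and fix $j\ge1$. Typically:*

- (a) $\lambda\nu-o(\Lambda)\le\|A\|\le\max\{\lambda\nu,\|W\|\}+o(\Lambda)=O(\Lambda)$, *and* $\|W\|=o(\nu)$ *in (I);*
- (b) $\|(A^j-A_0^j)M\|_F=o(\Lambda^j\sqrt s)$;
- (c) $\operatorname{tr}A^{2j}=O(n\nu^j+\nu^{2j}+s^j)$.

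*Proof.* We use two published facts. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ [14, Theorem 6.10]. Also, $\mathbb E\|W\|=O(\sqrt\nu+\sqrt{\log n})$ [15].

The first fact, applied to the norm $(\operatorname{tr}A^{2j})^{1/(2j)}$, gives (c) by Lemma 1. Together the two facts give $\|W\|=O(\sqrt\nu+\sqrt s)$, which is $o(\nu)$ in (I). In (II), (3) gives $\|W\|^2\le3s/\ell$.

Next we show that

$$\|H\mathbf 1\|=o(\Lambda\sqrt s).\tag{4}$$

In (I), $\|H\mathbf 1\|\le2|H|=O(s)$ suffices. In (II), take $\tau=\sqrt{s\nu}$. The graph $H-H(\tau)$ has maximum degree at most $\tau$, so

$$\|H\mathbf 1\|\le2|H(\tau)|+\sqrt{2\tau|H|}=O(s/\log n).$$

This proves (4), since $\Lambda\sqrt s\gtrsim s/\sqrt{\log n}$.

Let $P$ be the orthogonal projection onto class-constant vectors. Applying Lemma 3(a,b) and (4) to the class indicators gives $\|WP\|=o(\Lambda)$. Therefore

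$$A=P\bar AP+(I-P)W(I-P)+o(\Lambda)$$

in operator norm. The two blocks act on orthogonal subspaces, and $\|P\bar AP\|\sim\lambda\nu$. This proves (a).

Finally, $A^j-A_0^j=\sum_{i<j}A^iHA_0^{j-1-i}$, and the entries of $A_0^tM$ are $O(\nu^t)$. Thus (b) follows from (a) and (4). ∎

## 4 Noise Analysis

### 4.1 Conditioning on the Graph

The upper bound in the next lemma is the noncentral form of the Laurent–Massart inequality [16].

**Lemma 5.** *For deterministic matrices $G$ and $T$, put $Y=\|G+T\varepsilon\|_F^2$, $a=\sigma^2\|T\|^2$ and $V=\sigma^4d\|TT^T\|_F^2+2\sigma^2\|T^TG\|_F^2$. For $x>0$ and standard normal $g$,*

$$
\mathbb P\big(Y>\mathbb EY+2\sqrt{Vx}+2ax\big)\le e^{-x},
$$

$$
\mathbb P\big(Y\ge\mathbb EY-2\sqrt V+a(2x-1)\big)\ge\tfrac12\mathbb P(g\ge\sqrt{2x}).
$$

*In particular, typically $\|T\varepsilon\|_F=O(\|T\|_F+\|T\|\sqrt s)$.*

*Proof.* By the singular value decomposition, $Y=\sum_i(b_i+\sqrt{a_i}g_i)^2$, with independent standard normal $g_i$ and $a=a_1\ge a_i$. Here $V=\sum_i(a_i^2+2a_ib_i^2)=\frac12\operatorname{Var}Y$. For $0<\theta<1/(2a)$,

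$$
\log\mathbb Ee^{\theta(Y-\mathbb EY)}=\sum_i\Big[-\theta a_i-\tfrac12\log(1-2\theta a_i)+\frac{2\theta^2a_ib_i^2}{1-2\theta a_i}\Big]\le\frac{\theta^2V}{1-2\theta a}.
$$

The Chernoff bound gives the first inequality.

For the second, we may take $b_1\ge0$. If $g_1\ge\sqrt{2x}$, the first summand exceeds its mean by at least $a(2x-1)$. Independently, by Chebyshev's inequality, the remaining sum is at least its mean minus $2\sqrt V$ with probability at least $1/2$. ∎

For the rest of this section, take $T=A^k$ and $G=(A^k-\mathbb E[A^k])M$, so that $Y=n\bar D^2$. Write $Q=Q(s)\asymp N+\Lambda^{2k}s$.

**Proposition 2.** *Under (I) or (II), typically $\mathbb E[Y\mid A]=v_kN+o(Q)$ and $sV=o(Q^2)$.*

*Proof.* Let $Z=z((\bar A/\nu)^{k-1}M)$, computed column by column. Lemma 1, (2) and Proposition 1(b) give

$$\|G-\nu^{k-1/2}Z\|_F=o(\sqrt Q).\tag{5}$$

We have $\mathbb E[Y\mid A]=\|G\|_F^2+\sigma^2d\operatorname{tr}A^{2k}$. By (5) and Lemma 3(b), the first term supplies the part of $v_kN$ involving $\xi^{(k-1)}$. For $k=1$, Lemma 3(d) gives $\operatorname{tr}A^2=\mathbf 1^TA\mathbf 1\sim n\nu\,\pi^TB\pi$, which supplies the rest. For $k\ge2$, Proposition 1(c) gives $\operatorname{tr}A^{2k}=o(Q)$, because $n\nu^k+\nu^{2k}=o(N)$ and $\ell^k=o(s)$.

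Since $\|H\|\le\|A\|$, Lemma 3(c) gives

$$\|AZ\|_F\le\|A_0Z\|_F+\|H\|\,\|Z_U\|_F=o(\Lambda\sqrt n).$$

With (5), this yields $\|A^kG\|_F=o(\Lambda^k\sqrt Q)$, so $s\|A^kG\|_F^2=o(Q^2)$. Also,

$$s\operatorname{tr}A^{4k}=O\big(s\nu^{2k}(n+\nu^{2k})+s^{2k+1}\big)=o(Q^2),$$

because $s\nu^{2k}=O(Q)$, $n+\nu^{2k}=o(N)$ and $\ell^{2k}=o(s)$. ∎

### 4.2 Proof of Theorem 3

Along subsequences, the only case outside (I) and (II) is $\nu^2\lesssim s<s':=n^{1/(k+2)}$. There $s'$ satisfies (II), and $Q(s)\sim Q(s')\sim v_kN$. The upper bound for $s'$ implies the upper bound for $s$. Proposition 2 at $s'$ and Chebyshev's inequality give $Y/(v_kN)\to1$ in probability, which implies the lower bound. We may therefore assume (I) or (II).

**Upper bound.** In (I), typically $\|A\|\sim\lambda\nu$. Apply Lemma 5 conditionally on $A$ with $x=s+1$, and use Proposition 2.

In (II), fix a large integer $r$ and put $\theta=\ell\|W\|^2/s$. For $0\le j\le r$, on the event $j/r\le\theta<(j+1)/r$, apply Lemma 5 with $x_j=(r+1-j)s/r$. By (3), this event and a failure of the Gaussian bound occur together with probability at most $e^{-(1+1/r-o(1))s}$. The event $\theta\ge1+1/r$ obeys the same bound.

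So, outside an event of probability $o(e^{-s})$, there is a $j$ with

$$
Y\le v_kN+2\sigma^2x_j\max\Big\{(\lambda\nu)^{2k},\ \Big(\frac{(j+1)s}{r\ell}\Big)^k\Big\}+o(Q).
$$

For $\alpha,\beta\ge0$, we have $\alpha^k\beta\le k^k\big(\frac{\alpha+\beta}{k+1}\big)^{k+1}$. The right side is therefore at most $((1+2/r)^{k+1}+o(1))Q$. Taking $r$ large proves the upper bound.

**Lower bound.** Fix a small $\eta'>0$. Condition on a typical graph and use the second part of Lemma 5 with $x=(1-\eta')s$. By Propositions 1(a) and 2,

$$Y\ge v_kN+2\sigma^2(1-\eta')(\lambda\nu)^{2k}s-o(Q)$$

with probability at least $e^{-(1-\eta'+o(1))s}$. This handles the first entry of the maximum in $Q$, which is the larger entry in (I).

In (II), put $m=\lceil ks/((k+1)\ell)\rceil$ and $p_0=\nu\min_{a,b}B_{ab}/n$. The graph stochastically dominates $G(n,p_0)$. A given node thus has degree at least $m$ with probability at least

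$$\binom{n-1}mp_0^m(1-p_0)^n=e^{-(1+o(1))m\log(m/\nu)}.$$

A given set of $\lceil\sqrt m\rceil+1$ nodes is a clique with probability at least $e^{-(1+o(1))\frac m2\log(n/\nu)}$. Either event forces $\|A\|^2\ge m$.

Hence the graph is typical and satisfies $\|A\|^2\ge m$ with probability at least $e^{-(k/(k+1)+o(1))s}$. Apply Lemma 5 with $x=(1-\eta')s/(k+1)$. With total probability at least $e^{-s}$,

$$Y\ge v_kN+2\sigma^2(1-\eta')\frac{m^ks}{k+1}-o(Q).$$

This handles the second entry. ∎

### 4.3 Proof of Corollary 4

Let $s_*$ be the stated minimum, so $1\ll s_*\ll n$. Consider $s\asymp s_*$.

If $\nu\ge n^{1/3}$, the first entry attains the minimum for large $n$. Moreover $s/\ell=o(\nu^2)$: either $\nu\ge n^{2/5}$ and $s=o(\nu^2)$, or $\ell\asymp\log n$ and $s\lesssim\nu^2$.

If $\nu<n^{1/3}$, then $N^{1/(k+1)}\lesssim s\lesssim N^{1/(k+1)}\log n$. It follows that $\ell\sim\log(n\nu^{k-2})/(k+1)$.

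In both cases, for fixed $\theta>0$, the ratio $(Q(\theta s_*)-v_kN)/(uN)$ lies between $\theta$ and $\theta^{k+1}$, up to $o(1)$. By (1), $\gamma^2\nu(\rho^{(k)})^2=(1+o(1))Y/N$. Apply Theorem 3 with $\theta$ slightly above and slightly below one. ∎

## 5 Misclassification Analysis

A single outlying node can make $\bar D$ large, so Theorem 2 needs a separate argument that counts the affected nodes.

### 5.1 Upper Bound in Theorem 2

Suppose that $-\log\mathbb P(\operatorname{Err}(h_*)\ge\delta)=o(\mathcal E_k)$ along a subsequence. Let $s$ be the maximum of this quantity and $n^{1/(k+2)}$. Since $\mathcal E_k\ge n^{2/(k+2)}$, we have $s=o(\mathcal E_k)$.

Put $m=s/\log\nu=o(m_k)$. Along a further subsequence, (I) or (II) holds, and each $t\in[k]$ satisfies

$$
m\nu^{k-t}=o(n)\qquad\text{or}\qquad m^{t+2}\log\nu=o(n^2\nu^{2t}).\tag{6}
$$

We show that typically $\operatorname{Err}(h_*)=o(1)$. This gives the contradiction $e^{-s}=O(e^{-2s})$.

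Let $\tau=\nu^{1+1/(4k)}$, $H_1=H(\tau)$ and $A_1=A-H_1$. By Lemma 2, $|H_1|=O(m)$. Decompose

$$
A^kX=A_0^kX+(A_1^k-A_0^k)X+\sum_{t=1}^kR_t,\qquad R_t=A_1^{k-t}H_1A^{t-1}X.
$$

**The bulk.** By Lemma 1 and (2), $\|A_0^kM-\mathbb E[A^k]M\|_F=O(\sqrt N)$. We also have $\|A_0^k\|=O(\nu^k)$ and $\|A_0^k\|_F\le\|A_0\|^{k-1}\|A_0\|_F=O(\sqrt N)$. Lemma 5 then gives $\|A_0^k\varepsilon\|_F=o(\sqrt n\,\nu^k)$. Hence

$$|A_0^kX-\mathbb E[A^kX]|_1=o(n\nu^k).$$

**Small hubs.** The graph $A_1$ has maximum degree at most $\tau$, and $A_1-A_0$ has $O(s)$ edges. So $\|(A_1-A_0)\mathbf 1\|=O(\sqrt{\tau s})$. Telescoping gives, for $j\le k$,

$$
\|(A_1^j-A_0^j)\mathbf 1\|=O(\tau^{j-1/2}\sqrt s)=O(\nu^{j-1/4}\sqrt s).\tag{7}
$$

For an entrywise nonnegative matrix $T$, Cauchy–Schwarz gives $|TY|_1\le\|T^T\mathbf 1\|\,\|Y\|_F$. Typically $\|X\|_F=O(\sqrt n)$, so $|(A_1^k-A_0^k)X|_1=o(n\nu^k)$.

**Reach of large hubs.** Any set $S$ has at most $C_0\nu|S|+2|H|$ neighbors. The graph $H_1$ has $O(m)$ endpoints, and $|H|=O(m\nu)$. By induction, $R_t$ has $O(m\nu^{k-t})$ nonzero rows. Under the first alternative in (6), this is $o(n)$.

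**Amplitude of large hubs.** The vector $H_1A_1^{k-t}\mathbf 1$ is supported on $U$. By (7), $\|H_1\mathbf 1\|=O(m)$ and $\|H_1\|=O(\sqrt m)$, its norm is

$$O\big(\nu^{k-t}(m+\nu^{-1/4}\sqrt{ms})\big)=O(m\nu^{k-t}).$$

Next, split $(A^{t-1}X)_U$ into

$$(A_0^{t-1}M)_U+\big((A^{t-1}-A_0^{t-1})M\big)_U+(A^{t-1}\varepsilon)_U.$$

Each piece has Frobenius norm $O(\Lambda^{t-1}\sqrt s)$. For the first, use $|U|=O(s)$. For the second, use Proposition 1(b). For the third, apply Lemma 5 to $(A^{t-1})_U$, which has rank $O(s)$.

In both regimes, $\Lambda=O(\nu+\sqrt m)$. Therefore

$$|R_t|_1=O\big(\nu^{k-t}m\sqrt s\,(\nu+\sqrt m)^{t-1}\big).$$

If $m\le\nu^2$, then $m\sqrt s\le\nu s$, and this is $O(s\nu^k)$. Otherwise it is $O(\nu^{k-t}\sqrt{m^{t+2}\log\nu})$. Under the second alternative in (6), both bounds are $o(n\nu^k)$.

After discarding $o(n)$ nodes, we have shown that $\sum_i\|\phi_i-\mathbb E\phi_i\|=o(n\nu^k)$. By (1) and (M4), each node mislabeled by $h_*$ contributes at least a constant times $\nu^k$. Thus $\operatorname{Err}(h_*)=o(1)$. ∎

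### 5.2 Lower Bound in Theorem 2

For every linear classifier, there is a unit vector $w$ such that some class is never predicted on the half-space $\langle w,\phi\rangle>0$. If $w_1=w_2$, one of these two classes is never predicted at all. Otherwise, order them so that $b_1\ge b_2$ and take $w\propto w_1-w_2$.

**Change of measure.** Put $\eta=(\min_a\pi_a-\delta)/5$. We construct a law $\mathbb Q$ for the graph and a vector $x=x(A)\ge0$ such that, for a uniformly random node $i$ and a constant $c>0$,

$$
\mathbb Q\big((A^kx)_i>c(A^k\mathbf 1)_i\big)\ge1-\eta.\tag{8}
$$

Under $\mathbb Q$, let $X=X^\circ+Rxw^T$, where $X^\circ$ is independent of $A$ and has the original feature law.

Given $A$, the mean of $|(A^kX^\circ w)_i|$ is at most $C(A^k\mathbf 1)_i$. For a large constant $R$, Markov's inequality and (8) show that the expected fraction of nodes with $\langle w,\phi_i\rangle\le0$ is at most $2\eta$. With probability at least $1/2$, this fraction is at most $4\eta$, and then $\operatorname{Err}(h)\ge\delta$. Data processing for relative entropy gives

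$$
-\log\mathbb P(\operatorname{Err}(h)\ge\delta)\le2\operatorname{KL}(\mathbb Q\|\mathbb P)+2\log2.\tag{9}
$$

The features contribute $R^2\,\mathbb E_{\mathbb Q}\|x\|^2/(2\sigma^2)$ to this relative entropy.

**A global shift.** Keep the graph law and take $x=\mathbf 1$. Then (8) holds with $c=1/2$, since a random node is isolated with probability $o(1)$. The cost in (9) is $O(n)$. This proves the bound unless $m_k\log\nu<n$, which we now assume.

**Planting hubs.** Let $t$ attain the minimum in $m_k$. Our assumption forces $t<k$. It also gives $m_k^{t+2}\ge n^2\nu^{2t}/\log\nu\ge m_k^2\nu^{2t}$, so $m_k\ge\nu^2$. For a large constant $K$, put

$$m=Km_k=o(n),\qquad q=\lceil m/\nu^{2k}\rceil,\qquad\Delta=m/q.$$

Then $\nu^2/2\le\Delta\le\nu^{2k}$, and either $\Delta=m$ or $\Delta\ge\nu^{2k}/2$.

Fix a set $S$ of $q$ nodes. Under $\mathbb Q$, give the edges between $S$ and $S^c$ probability $\Delta/n$, and leave the others unchanged. Let $J$ consist of the edges between $S$ and $S^c$. Set $A^\circ=A-J$ and

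$$x=\sqrt{\log\nu}\,\big(\sqrt\Delta\,\mathbf 1_S+J\mathbf 1_S\big).$$

The edges contribute at most $q\Delta\log(C\Delta/\nu)=O(m\log\nu)$ to the relative entropy. Also $\mathbb E_{\mathbb Q}\|x\|^2\le3m\log\nu$. The total cost is $O(m_k\log\nu)$, so it remains to verify (8).

By the Chernoff bound, with probability $1-o(1)$, all $J$-degrees in $S$ lie in $[\Delta/2,2\Delta]$ and all $A^\circ$-degrees are at most $C_0\nu$. On this event,

$$Jx\ge\tfrac12\sqrt\Delta\,x,\qquad J\mathbf 1\le2\sqrt\Delta\,x.$$

Since $\nu=O(\sqrt\Delta)$ and $A\ge J\ge0$ entrywise,

$$
\begin{aligned}
A^k\mathbf 1&=(A^\circ)^k\mathbf 1+\sum_{j<k}A^jJ(A^\circ)^{k-1-j}\mathbf 1\\
&\le C\nu^k\mathbf 1+C\sum_{j<k}\Delta^{(k-j)/2}A^jx\ \le\ C'(\nu^k\mathbf 1+A^kx).
\end{aligned}
$$

It is therefore enough to show that $(A^kx)_i\gtrsim\nu^k$ with probability at least $1-\eta/2$.

Let $j=k-t$ and let $A'$ be the graph induced on $S^c$. Applying (2) to this block model shows that, with probability $1-o(1)$, all but $o(n)$ nodes satisfy $(A'^j\mathbf 1)_i\ge c_1\nu^j$. The constant $c_1>0$ does not depend on $K$.

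On $S^c$, the entries of $J\mathbf 1_S$ are independent of each other and of $A'$. Each has mean $m/n$ and variance at most $m/n$. Given $A'$, the variable $(A'^jJ\mathbf 1_S)_i$ thus has mean $(m/n)(A'^j\mathbf 1)_i$ and variance at most $(m/n)(A'^{2j})_{ii}$. By Chebyshev's inequality and Lemma 1, it is at least $c_1m\nu^j/(2n)$, except with probability

$$O\Big(\frac n{m\nu^j}+\frac1m\Big)+o(1)=O(1/K)+o(1).$$

Choose $K$ to make this less than $\eta/3$. Outside the exceptional events,

$$
(A^kx)_i\ge(A'^jJ^tx)_i\gtrsim\sqrt{\log\nu}\;\Delta^{t/2}\,\frac{m\nu^{k-t}}n.
$$

If $\Delta=m$, this is $\gtrsim\nu^k$ because $m^{t+2}\log\nu\ge n^2\nu^{2t}$. If $\Delta\ge\nu^{2k}/2$, it is $\gtrsim\nu^k$ because $m\nu^{k-t}\ge n$. This proves (8). None of the constants depends on $h$. ∎

## 6 Conclusion

The failure probability in [1] can be reduced to the values in Theorem 3 and Corollary 4, and no further. At those confidence levels, depth invariance no longer holds on sparse graphs. Additional layers keep the SNR rate at $\sqrt\nu$ while reducing the failure exponents of both the SNR and the classifier.

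We have not determined the leading constant in Theorem 2. Our results also leave open classifiers refitted on the same graph, and degree-normalized aggregation, which damps the hubs used in our construction.

## Appendix A: Proof of Lemma 3

**Part (d).** It suffices to consider sign vectors. For fixed signs, $x^TWx'$ is a sum of independent centered variables bounded by 2, with variance at most $2n\nu$. By Bernstein's inequality, its absolute value exceeds $Cn\sqrt\nu$ with probability at most $e^{-3n}$. Take a union bound over the $4^n$ choices.

**Part (a).** The $i$th coordinate of the difference is $-(Hf)_i$ if $\deg(i)\le C_0\nu$, and $-(\bar Af)_i$ otherwise. In both cases its square is $O(\nu(H\mathbf 1)_i)$. The squared norm is therefore $O(\nu s)=o(n\nu)$.

**Part (b).** Since $|z_i|=O(\sqrt\nu)$, Bernstein's inequality gives $\mathbb P(|z_i|>x)\le2e^{-cx^2}$ for all $x\ge0$.

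Each edge belongs to two rows of $A$. Finner's inequality [17] then states that $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^2)^{1/2}$ whenever each $g_i\ge0$ depends only on row $i$. Suppose $Y_i$ depends only on row $i$ and $|Y_i|\le1+z_i^2$. It follows that $\mathbb E\exp(\theta\sum_i(Y_i-\mathbb EY_i))\le e^{Cn\theta^2}$ for small $|\theta|$. So, typically,

$$\sum_i(Y_i-\mathbb EY_i)=O(\sqrt{ns}).\tag{10}$$

We have $\mathbb P(\deg(i)>C_0\nu)\le e^{-\nu}$ and $\mathbb E(Wf)_i^4=O(\nu^2)$. By Cauchy–Schwarz and $\nu=o(n)$,

$$\mathbb Ez_i=O(e^{-\nu/2}),\qquad\mathbb Ez_i^2=\nu^{-1}\sum_j\bar A_{ij}f_j^2+o(1).$$

Apply (10) with $Y_i=z_i^2$.

**Part (c).** Let $T=\min\{\nu,n/s\}^{1/8}\to\infty$. Put $z_i'=z_i1\{|z_i|\le T\}$ and $z''=z-z'$. The tail bound and (10) give

$$\|z''\|^2=o(n),\qquad\sum_{i:\,y_i=a}z_i'=o(n/T)\quad\text{for each class }a.$$

Consequently $\|z_U\|^2\le T^2|U|+\|z''\|^2=o(n)$.

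Apart from its diagonal, $\bar A$ is block constant, so $\|\bar Az'\|_1=o(n\nu/T)$. Part (d) gives $\|Wz'\|_1=O(Tn\sqrt\nu)$, and $\|Hz'\|_1=O(Ts)$. Since $A_0=\bar A+W-H$,

$$\|A_0z'\|^2\le\|A_0z'\|_\infty\|A_0z'\|_1\le C_0\nu T\cdot o(n\nu/T)=o(n\nu^2).$$

Finally, $\|A_0z''\|\le C_0\nu\|z''\|=o(\nu\sqrt n)$. ∎

## Appendix B: Proof of Lemma 4

Here $\frac c2\log n\le\ell_m\le\frac12\log n$. The symbols $K_1,K_2$ denote fixed powers of $\log n$. Write $W(S,T)=\mathbf 1_S^TW\mathbf 1_T$.

**Heavy rectangles are small.** Outside an event of probability $O(n^{-m})$, all nonempty sets with $|S|\le|T|$ satisfy

$$
|W(S,T)|\le C\sqrt{\nu|S||T|\log n}+C(|T|+m)\log n,
$$

$$
|W(S,T)|\le C(\nu|S|+m)\log n.
$$

For the first bound, use Bernstein's inequality with exponent $(3|T|+m)\log n\le4n\log n$. The variance is at most $2\nu|S||T|/n$, and there are at most $n^{2|T|}$ pairs for each value of $|T|$. For the second, use $|W(S,T)|\le\sum_{i\in S}\deg(i)+\nu|S|$ and bound the degree sum with exponent $(2|S|+m)\log n$.

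Put $g=\sqrt{m|S||T|}$, and call the pair *heavy* if $|W(S,T)|\ge g/\log^6n$. Since $m\ge n^c\nu$, the square-root term is $o(g/\log^6n)$. A heavy pair therefore satisfies

$$g\le K_1(|T|+m),\qquad g\le K_1(\nu|S|+m).$$

If $g>2K_1m$, then $g\le2K_1|T|$ and $g\le2K_1\nu|S|$. Multiplying gives $m\le4K_1^2\nu$, which is false. So every heavy pair has $|S||T|\le4K_1^2m$.

**Extracting a witness.** Suppose $\|W\|^2\ge m$, and take a unit vector $x$ with $|x^TWx|=\|W\|$. Put $\zeta=1/\log n$. Delete the coordinates of absolute value below $\zeta/\sqrt n$, and round the others toward zero to signed powers of $1+\zeta$. This changes $x$ by at most $2\zeta$ in norm and leaves at most $q=O(\log^2n)$ nonzero level sets.

Pairs of level sets that are not heavy contribute at most $q^2\sqrt m/\log^6n=o(\sqrt m)$ to the quadratic form. The heavy pairs cover a symmetric set $\Omega$ of at most $K_2m$ matrix entries. The restriction of $\bar A$ to $\Omega$ has Frobenius norm at most $(\nu/n)\sqrt{K_2m}=o(\sqrt m)$.

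Hence the restriction of $A$ to $\Omega$ has a connected component with squared spectral radius at least $(1-o(1))m$. Let this component have $v$ vertices and $u$ edges. Hong's inequality [18] bounds the squared spectral radius of a connected graph by $r:=2u-v+1$. Thus $r\ge(1-o(1))m$ and $v-1\le u\le r\le2u$.

**Counting witnesses.** A witness is specified by its vertices, their levels, the heavy pairs of levels, and $u$ edges among at most $K_2m$ allowed pairs. For given $(u,v)$, the probability that one is present is at most

$$
\binom nvq^v2^{q^2}\Big(\frac{eK_2m}u\Big)^u\Big(\frac\nu n\Big)^u\le e^{O(r\log\log n)}\Big(\frac nm\Big)^v\Big(\frac\nu n\Big)^u,
$$

where we used $\binom nv\le e^m(n/m)^v$.

Put $a=\log(n/\nu)$. Then $\log(n/m)\le a-\ell_m$ and $a\ge2\ell_m$. Since $u-v\ge-1$,

$$ua-v(a-\ell_m)=(2u-v)\ell_m+(u-v)(a-2\ell_m)\ge r\ell_m-a.$$

Each pair $(u,v)$ therefore has probability at most $\exp(-(1-o(1))m\ell_m)$, uniformly. There are at most $n^3$ pairs, which completes the proof. ∎
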